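\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Monotone Multiobjective Accelerated Proximal\\
Gradient Method with Optimal Rate in Every Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Nishimura, Fukuda and Yamashita proved an $O(1/k^2)$ rate for a
multiobjective FISTA in which at least one objective is nonincreasing at
each step. Their rate is measured by a merit function that controls only
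the smallest of the objective errors. A given objective may converge far
more slowly, and the limit may be a dominated point. We propose a method
with the same monotonicity and the same merit bound, in which \emph{every}
objective converges with rate $O(1/k^2)$. From any starting point that is
not already weakly Pareto optimal, its iterates converge to a properly
Pareto optimal point, and no objective increases by more than $O(1/k^3)$ at
step~$k$. No strong convexity or error bound is needed. We show that both
exponents are optimal for deterministic first-order methods. We also prove
that Strong-MFISTA, which never increases any objective, converges and
satisfies the original merit bound.
\end{abstract}

This work concerns the composite multiobjective problem
\begin{equation}
\tag{MOP}\label{mop}
\min_{x\in\R^n}\ F(x):=(F_1(x),\dots,F_m(x))^\top,\qquad F_i:=f_i+g_i .
\end{equation}
Each $f_i\colon\R^n\to\R$ is convex with an $L$-Lipschitz gradient, and each
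$g_i\colon\R^n\to(-\infty,\infty]$ is a closed proper convex function.
Descent methods for \eqref{mop} have two attractive features: the user
chooses no weights, and the result is at least as good as the starting point
$x^0$ in all objectives.

Tanabe, Fukuda and Yamashita extended the proximal gradient method and
FISTA~\cite{BT09a} to this problem~\cite{TFY19,TFY23}. Nishimura, Fukuda and
Yamashita~\cite{NFY} then introduced two extensions of the monotone method
MFISTA~\cite{BT09b}. Weak-MFISTA accepts a trial point when some objective
does not increase, and Strong-MFISTA accepts it when none increases. Their
main theorem states that Weak-MFISTA satisfies
\begin{equation}
\tag{$*$}\label{old}
u_0(x^k):=\sup_{z}\min_{i}\big(F_i(x^k)-F_i(z)\big)\le\frac{2\ell R}{(k+1)^2},
\end{equation}
where $\ell\ge L$, and $R$ is a squared distance recalled below.
Strong-MFISTA is only tested numerically there.

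Other studies of multiobjective acceleration treat inertial
dynamics~\cite{SP}, restarts~\cite{LTY}, and convergence of the iterates to
a weakly Pareto optimal point~\cite{TFY22,Yin,Huang}. Huang~\cite{Huang} also
obtains $u_0(x^k)=o(1/k^2)$ on each fixed problem when the momentum is damped
more strongly. Oracle lower bounds for Pareto stationarity are given
in~\cite{Sam}. However, both $u_0$ and stationarity measure only weak Pareto
optimality: they are satisfied as soon as a single objective is minimized.
We will see that the methods of \cite{TFY23,NFY} can stop at a dominated
point, and that one objective can converge at an arbitrarily slow polynomial
rate. Minimizing a fixed weighted sum does not settle the matter either. It
may violate $F(x^k)\le F(x^0)$, and the individual errors may cancel in the
sum, as they do for the objectives $x^2+x$ and $x^2-x$.

Here we give a method that keeps \eqref{old}, weak monotonicity and the
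inequality $F(x^k)\le F(x^0)$. Under the hypotheses of~\cite{NFY}, and unless
$x^0$ is already weakly Pareto optimal, its iterates converge to a properly
Pareto optimal point $x^*$ with
\[
\sum_{i=1}^m|F_i(x^k)-F_i(x^*)|\le\frac{C}{(k+1)^2}.
\]
The constant $C$ is explicit and does not involve the dimension $n$. The
method lets each objective increase by $O(1/k^3)$ at step $k$. We prove that
a tolerance $o(1/k^3)$ is incompatible with such a bound, and that zero
tolerance excludes every uniform rate towards the Pareto front. For the
weaker measure $u_0$, on the other hand, zero tolerance costs nothing: our
analysis also proves \eqref{old} for Strong-MFISTA.

Section~\ref{sec:pre} fixes the notation and recalls the existing methods.
The new method is stated in Section~\ref{sec:method} and analyzed in
Section~\ref{sec:conv}. Section~\ref{sec:lower} contains the examples and the
lower bounds, and Section~\ref{sec:final} lists what remains open.

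\section{Preliminaries}
\label{sec:pre}

Inequalities between vectors are understood componentwise. We write
$\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the
$\ell_1$-norm, $e_i$ for the coordinate vectors of $\R^m$, $\one$ for their
sum, and $\Delta$ for their convex hull. Let
$X:=\{x\mid F_i(x)<\infty\text{ for all }i\}$, and fix $x^0\in X$ and
$\ell\ge L>0$.

A point $x\in X$ is \emph{weakly Pareto optimal} if no $z$ has $F(z)<F(x)$.
It is \emph{Pareto optimal} if $F(z)\le F(x)$ implies $F(z)=F(x)$. A
minimizer of $\ip{w}{F(\cdot)}$ over $X$ is weakly Pareto optimal when
$w\in\Delta$. When $w>0$, it is \emph{properly} Pareto optimal, that is,
Pareto optimal with bounded trade-off ratios~\cite[Theorem~1]{Geo}.

The merit function $u_0$ in \eqref{old} vanishes exactly at the weakly Pareto
optimal points. We also use the optimal value of Benson's test
problem~\cite{Ben},
\[
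B(x):=\sup\big\{\norm{F(x)-F(z)}_1 \;\big|\; F(z)\le F(x)\big\}.
\]
It satisfies $B\ge m\,u_0$ and vanishes exactly at the Pareto optimal points.

\begin{assumption}
\label{ass}
There is $R<\infty$ with the following property. Whenever $F(x)\le F(x^0)$,
some $z$ satisfies $F(z)\le F(x)$ and $\norm{z-x^0}^2\le R$.
\end{assumption}

The main theorem of \cite{NFY} assumes that each such $F(x)$ lies above a
weakly Pareto optimal value, and that all weakly Pareto optimal values below
$F(x^0)$ are attained within squared distance $R$ of $x^0$. This implies
Assumption~\ref{ass} with the same $R$.

For $x,z\in X$ and $y\in\R^n$, define the model $M(z;x,y)\in\R^m$ by
\[
M_i(z;x,y):=f_i(y)+\ip{\nabla f_i(y)}{z-y}+g_i(z)-F_i(x)+\frac{\ell}{2}\norm{z-y}^2 .
\]
The descent lemma and the convexity of $f_i$ give
\begin{equation}
\label{model}
F(z)-F(x)\le M(z;x,y)\le F(z)-F(x)+\frac{\ell}{2}\norm{z-y}^2\,\one .
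\end{equation}
Let $t_0:=0$ and $t_k:=\big(1+\sqrt{1+4t_{k-1}^2}\,\big)/2$. This sequence is
increasing, $t_1=1$, and for $k\ge1$,
\begin{equation}
\label{tk}
t_k^2-t_k=t_{k-1}^2,\qquad \frac{k+1}{2}\le t_k\le k .
\end{equation}
The methods below start from $v^0:=x^0$, compute a trial point $z^k$ at each
step $k\ge1$, and use
\begin{equation}
\label{yv}
y^k:=\Big(1-\frac1{t_k}\Big)x^{k-1}+\frac1{t_k}v^{k-1},\qquad
v^k:=x^{k-1}+t_k(z^k-x^{k-1}).
\end{equation}
In \cite{TFY23,NFY}, $z^k$ minimizes $\max_iM_i(\,\cdot\,;x^{k-1},y^k)$.
Multiobjective FISTA always sets $x^k:=z^k$. Weak-MFISTA does so if
$F_i(z^k)\le F_i(x^{k-1})$ for some $i$, and Strong-MFISTA if this holds for
all $i$. Otherwise they set $x^k:=x^{k-1}$.

We need a slightly more general subproblem.

\begin{lemma}
\label{lem:sub}
Let $\varphi(p):=\max_{j\in J}\big(\ip{a^j}{p}-b_j\big)$, where $J$ is
finite, $a^j\in\Delta$, $b_j\in\R$ and $\sum_ja^j>0$. For $x\in X$ and
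$y\in\R^n$, the problem $\min_{z\in X}\varphi(M(z;x,y))$ has a unique
solution $z^+$. Let $\nu$ be its optimal value. There are multipliers
$\alpha_j\ge0$ with $\sum_j\alpha_j=1$ such that the aggregate
$\lambda:=\sum_j\alpha_ja^j$ satisfies
\begin{equation}
\label{sub}
\nu+\sum_j\alpha_jb_j+\frac{\ell}{2}\norm{z-z^+}^2\le\ip{\lambda}{M(z;x,y)}
\quad\text{for all }z\in X .
\end{equation}
\end{lemma}

\begin{proof}
The objective, extended by $+\infty$ outside $X$, is the maximum of the closed
strongly convex functions $\sum_{i:\,a^j_i>0}a^j_iM_i-b_j$. Hence $z^+$ exists
and is unique. The convex functions $\ip{a^j}{M(\,\cdot\,;x,y)}-b_j-\nu$ are
finite on the convex set $X$ and are never all negative there. By the theorem
of the alternative \cite[Theorem~21.1]{Roc}, some convex combination $h$ of
them is nonnegative on $X$. Since $h(z^+)\le0$, the point $z^+$ minimizes $h$
over $X$, with value $0$. As $h$ is $\ell$-strongly convex, we get
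$h(z)\ge\frac{\ell}{2}\norm{z-z^+}^2$, which is \eqref{sub}.
\end{proof}

\section{The proposed method}
\label{sec:method}

We use the two notions of monotonicity from \cite{NFY}, adding a tolerance to
the stronger one.

\begin{definition}
Step $k$ is \emph{weakly decreasing} if $F_i(x^k)\le F_i(x^{k-1})$ for
some~$i$. It is \emph{strongly decreasing with tolerance $\delta\ge0$} if
$F(x^k)\le F(x^{k-1})+\delta\one$.
\end{definition}

If $x^0$ is weakly Pareto optimal, the methods of \cite{NFY} stop at once.
\emph{From now on we suppose that it is not.} The method is calibrated by the
two numbers
\[
\gamma:=-\min_{z\in X}\max_iM_i(z;x^0,x^0),\qquad
\bar\gamma:=-\min_{z\in X}\frac1m\sum_{i=1}^mM_i(z;x^0,x^0).
\]
Take any $z$ and $c>0$ with $F(z)\le F(x^0)-c\one$. Convexity and
\eqref{model} at the point $x^0+\sigma(z-x^0)$ give
\begin{equation}
\label{gamma}
\gamma\ge\sigma c-\frac{\ell\sigma^2}{2}\norm{z-x^0}^2
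\quad\text{for all }\sigma\in[0,1].
\end{equation}
Thus $0<\gamma\le\bar\gamma<\infty$.

The idea is to maintain an average $w^k$ of the past multipliers. At step $k$,
the method minimizes the model weighted by $w^{k-1}$, unless the model of some
objective would exceed the weighted one by more than a tolerance $\delta_k$.
The weights change only in that event. Each change will be paid for by a
decrease of the energy function, and this keeps all weights away from zero.

\begin{algorithm}[htbp]
\caption{Multiobjective MFISTA with tolerance}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in X$, $\ell\ge L$, $\beta\in\{0,1\}$.
\STATE Set $\rho:=\beta\gamma/(2\bar\gamma)$, $\omega_1:=\beta\gamma/4$ and
$\varphi_1(p):=\max_i\ip{(1-\rho)e_i+\frac{\rho}{m}\one}{p}$.
\STATE Let $z^1$ minimize $\varphi_1(M(\,\cdot\,;x^0,x^0))$, with aggregate
multiplier $w^1$. Set $x^1:=z^1$ and $v^1:=z^1$.
\FOR{$k=2,3,\dots$}
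\STATE Define $y^k$ by \eqref{yv}. Set $\delta_k:=\omega_{k-1}/(t_{k-1}^2t_k)$ and
\[
\varphi_k(p):=\max\big\{\ip{w^{k-1}}{p},\ p_1-\delta_k,\ \dots,\ p_m-\delta_k\big\}.
\]
\STATE Let $z^k$ minimize $\varphi_k(M(\,\cdot\,;x^{k-1},y^k))$, with
multipliers $\alpha^k_0,\alpha^k_1,\dots,\alpha^k_m$.
\STATE Set $\theta_k:=\sum_{i=1}^m\alpha^k_i$ and
$\lambda^k:=(1-\theta_k)w^{k-1}+\sum_{i=1}^m\alpha^k_ie_i$.
\STATE Set $x^k:=z^k$ if $\varphi_k(F(z^k)-F(x^{k-1}))\le0$, and
$x^k:=x^{k-1}$ otherwise.
\STATE Define $v^k$ by \eqref{yv}, and set
\[
w^k:=\Big(1-\frac1{t_k}\Big)w^{k-1}+\frac{1}{t_k}\lambda^k,\qquad
\omega_k:=\frac{\omega_{k-1}}{\sqrt{1-\theta_k/t_k}} .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The new method is the case $\beta=1$. For $\beta=0$ we have
$\varphi_k(p)=\max_ip_i$ for all $k$, so Algorithm~\ref{alg} is exactly
Strong-MFISTA. Any multipliers satisfying \eqref{sub} may be used. They are
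the solutions of the dual subproblem, which is also how the subproblem is
solved in \cite{TFY23,NFY}. An iteration needs one gradient of each $f_i$ and
one subproblem, with $m+1$ pieces instead of $m$. The constant $R$ is not an
input.

Several ingredients are classical. The function $\varphi_1$ is an augmented
Chebyshev scalarization~\cite{SC}. Weighted averages of multipliers appear in
accelerated primal-dual schemes~\cite{Nes05}, and summable tolerances appear in
nonmonotone line searches~\cite{LF}. Here the average is fed back into the
subproblem, and the tolerance is tied to its variation.

Let $\nu_k$ be the optimal value of the subproblem at step $k$. Note that
$w^k\in\Delta$ for all $k$, and that for $k\ge2$,
\begin{equation}
\label{w}
w^k=(1-s_k)w^{k-1}+\frac1{t_k}\sum_{i=1}^m\alpha_i^ke_i,
\qquad s_k:=\frac{\theta_k}{t_k}\in\Big[0,\frac1{t_k}\Big].
\end{equation}

\begin{lemma}
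\label{lem:mono}
The iterates of Algorithm~\ref{alg} have the following properties.
\begin{itemize}
\item[(a)] $F(x^1)\le F(x^0)-\frac{\gamma}{2}\one$.
\item[(b)] For $k\ge2$, we have $\varphi_k(F(x^k)-F(x^{k-1}))\le\min\{0,\nu_k\}$.
In particular, step $k$ is weakly decreasing, and strongly decreasing with
tolerance $\delta_k$.
\item[(c)] $F(x^k)\le F(x^0)$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\varphi_1(p)\le\max_ip_i$ for every $p$, we have $\nu_1\le-\gamma$.
The mean of the entries of $M(x^1;x^0,x^0)$ is at least $-\bar\gamma$. Hence
\[
(1-\rho)\max_iM_i(x^1;x^0,x^0)\le-\gamma+\rho\bar\gamma\le-\gamma/2 .
\]
The claim follows from $0\le\rho\le1/2$ and \eqref{model}.

(b) We have $\varphi_k(0)=0$. By Step~7, the left-hand side therefore equals
$\min\{0,\varphi_k(F(z^k)-F(x^{k-1}))\}$. The second entry is at most $\nu_k$
by \eqref{model}, because $\varphi_k$ is nondecreasing in each variable. The
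two monotonicity properties are read off from the pieces of $\varphi_k$.

(c) By \eqref{tk}, $1-s_k\ge1-1/t_k=t_{k-1}^2/t_k^2$. Thus
$\omega_k\le\omega_1t_k$ by induction, and
\[
\sum_{k\ge2}\delta_k\le\sum_{k\ge2}\frac{\omega_1}{t_{k-1}t_k}
\le\sum_{k\ge2}\frac{4\omega_1}{k(k+1)}=2\omega_1\le\frac{\gamma}{2}.
\]
Now combine (a) and (b).
\end{proof}

\section{Convergence analysis}
\label{sec:conv}

The analysis of \cite{TFY23,NFY} follows the quantity
$\min_i(F_i(x^k)-F_i(z))$. We replace this minimum by the average with weights
$w^k$, and we add a term that records how much the weights have changed. For
$k\ge1$, $z\in X$ and $r\in\R^m$, let
\[
E_k(z,r):=t_k^2\ip{w^k}{F(x^k)-r}+\frac{\ell}{2}\norm{v^k-z}^2+\omega_k-\omega_1 .
\]

\begin{lemma}
\label{lem:energy}
If $F(z)\le r$, then $E_k(z,r)$ is nonincreasing in $k$, and
$E_1(z,r)\le\frac{\ell}{2}\norm{x^0-z}^2$.
\end{lemma}

\begin{proof}
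We have $\ip{w^1}{p}\le\varphi_1(p)$ for every $p$. So \eqref{model} and
\eqref{sub} give
\[
\ip{w^1}{F(x^1)-F(x^0)}\le\nu_1
\le\ip{w^1}{r-F(x^0)}+\frac{\ell}{2}\norm{z-x^0}^2-\frac{\ell}{2}\norm{z-x^1}^2 .
\]
Since $t_1=1$ and $v^1=x^1$, this is the bound on $E_1$.

Let $k\ge2$ and $\tilde z:=(1-1/t_k)x^{k-1}+z/t_k\in X$. By \eqref{yv} and
convexity,
\[
\tilde z-y^k=\frac{z-v^{k-1}}{t_k},\qquad
\tilde z-z^k=\frac{z-v^k}{t_k},\qquad
F(\tilde z)-F(x^{k-1})\le\frac{r-F(x^{k-1})}{t_k}.
\]
Apply \eqref{sub} at $\tilde z$, bound the model by \eqref{model}, and multiply
by $t_k^2$. This yields
\begin{equation}
\label{e1}
t_k^2(\nu_k+\theta_k\delta_k)+\frac{\ell}{2}\norm{v^k-z}^2
\le-t_k\ip{\lambda^k}{F(x^{k-1})-r}+\frac{\ell}{2}\norm{v^{k-1}-z}^2 .
\end{equation}
Next, put $p:=F(x^k)-F(x^{k-1})$. Lemma~\ref{lem:mono}(b) gives
$\ip{w^{k-1}}{p}\le\nu_k$ and $p_i\le\nu_k+\delta_k$ for all $i$. By \eqref{w},
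it follows that $\ip{w^k}{p}\le\nu_k+s_k\delta_k$. Since
$t_k^2w^k=t_{k-1}^2w^{k-1}+t_k\lambda^k$, we obtain
\begin{equation}
\label{e2}
\begin{split}
t_k^2\ip{w^k}{F(x^k)-r}\le{}&t_{k-1}^2\ip{w^{k-1}}{F(x^{k-1})-r}\\
&+t_k\ip{\lambda^k}{F(x^{k-1})-r}+t_k^2\nu_k+t_k\theta_k\delta_k .
\end{split}
\end{equation}
Add \eqref{e1} and \eqref{e2}, and use
$(t_k^2-t_k)\theta_k\delta_k=s_k\omega_{k-1}$. The result is
\[
E_k(z,r)-E_{k-1}(z,r)\le\omega_k-(1+s_k)\omega_{k-1}.
\]
It remains to check that $(1-s_k)^{-1/2}\le1+s_k$. We have
\[
(1+s_k)^2(1-s_k)=1+s_k(1-s_k-s_k^2)\ge1,
\]
because $0\le s_k\le1/t_2$ and $1-1/t_2-1/t_2^2=0$.
\end{proof}

We now bound the tolerances from above and the weights from below. Define
\[
Q:=1+\frac{2\ell R}{\gamma},\qquad
\bar\omega:=\frac{\beta\gamma Q}{4},\qquad
\tau_k:=\frac{\bar\omega}{t_k^2},\qquad
\mu:=\frac{\gamma}{2m\bar\gamma Q^2}.
\]

\begin{lemma}
\label{lem:bounds}
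Under Assumption~\ref{ass}, the following hold for all $k\ge1$.
\begin{itemize}
\item[(a)] If $F(z)\le F(x^0)$, then $\ip{w^k}{F(x^k)-F(z)}\le\ell R/(2t_k^2)$.
\item[(b)] $\omega_k\le\bar\omega$ and $F(x^{k+1})+\tau_{k+1}\one\le F(x^k)+\tau_k\one$.
\item[(c)] If $\beta=1$, then $w^k\ge\mu\one$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $z$ with $F(z)\le F(x^0)$, choose $\hat z$ with $F(\hat z)\le F(z)$ and
$\norm{\hat z-x^0}^2\le R$. Lemma~\ref{lem:energy} for the pair
$(\hat z,F(z))$ gives
\[
t_k^2\ip{w^k}{F(x^k)-F(z)}+\omega_k-\omega_1\le\frac{\ell R}{2}.
\]
Since $\omega_k\ge\omega_1$, this proves (a).

By Lemma~\ref{lem:mono}(c), we may take $z=x^k$, and so
$\omega_k\le\omega_1+\ell R/2$. For $\beta=1$, the right-hand side equals
$\bar\omega$. For $\beta=0$, we have $\omega_k=0=\bar\omega$. In both cases,
\eqref{tk} gives
\[
\delta_{k+1}=\omega_k\Big(\frac1{t_k^2}-\frac1{t_{k+1}^2}\Big)\le\tau_k-\tau_{k+1},
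\]
and (b) follows from Lemma~\ref{lem:mono}(b).

Finally, \eqref{w} and Step~8 give $\omega_k^2w^k\ge\omega_{k-1}^2w^{k-1}$ for
$k\ge2$. Also $w^1\ge(\rho/m)\one$. For $\beta=1$, we conclude that
$w^k\ge(\omega_1/\bar\omega)^2(\rho/m)\one=\mu\one$.
\end{proof}

The next proof compares the energies at two accumulation points. This device is
due to Jang and Ryu~\cite{JR} and to Bo\c{t}, Fadili and Nguyen~\cite{BFN}.
Yin~\cite{Yin} applied it to smooth multiobjective problems.

\begin{lemma}
\label{lem:limit}
Under Assumption~\ref{ass}, there are $x^*\in X$ and $r^*\in\R^m$ such that
$x^k\to x^*$, $F(x^k)\to r^*$, and $F(x^*)\le r^*\le F(x^k)+\tau_k\one$ for all
$k\ge1$.
\end{lemma}

\begin{proof}
Consider the sets
$\{z\mid\norm{z-x^0}^2\le R,\ F(z)\le F(x^k)+\tau_k\one\}$. They are compact by
lower semicontinuity, nonempty by Assumption~\ref{ass} and
Lemma~\ref{lem:mono}(c), and nested by Lemma~\ref{lem:bounds}(b). Thus they have
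a common point. The nonincreasing sequence $F(x^k)+\tau_k\one$ therefore has a
finite limit $r^*$, and the set $T:=\{z\mid F(z)\le r^*\}$ is nonempty. Since
$\tau_k\to0$, we have $F(x^k)\to r^*$. Every accumulation point of $\{x^k\}$
lies in $T$, again by lower semicontinuity.

For $z\in T$, the sequence $E_k(z,r^*)$ is nonincreasing, and
\[
E_k(z,r^*)\ge-\bar\omega+\frac{\ell}{2}\norm{v^k-z}^2 .
\]
Hence it converges, and $\{v^k\}$ is bounded. By \eqref{yv},
\begin{equation}
\label{avg}
x^k=(1-c_k)x^{k-1}+c_kv^k\quad\text{with }c_k\in\{0,1/t_k\},
\end{equation}
so $\{x^k\}$ is bounded too. If $\sum_kc_k<\infty$, then
$\sum_k\norm{x^k-x^{k-1}}<\infty$, and $\{x^k\}$ converges.

Suppose that $\sum_kc_k=\infty$, and let $z,z'$ be accumulation points of
$\{x^k\}$. Since $E_k(z,r^*)-E_k(z',r^*)$ converges, $\ip{v^k}{z-z'}$ has a
limit $\zeta$. For $k>j$, \eqref{avg} gives
\[
|\ip{x^k}{z-z'}-\zeta|\le|\ip{x^j}{z-z'}-\zeta|\prod_{i=j+1}^k(1-c_i)
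+\sup_{i>j}|\ip{v^i}{z-z'}-\zeta| .
\]
Letting $k\to\infty$ and then $j\to\infty$ shows that
$\ip{x^k}{z-z'}\to\zeta$. Therefore $\ip{z}{z-z'}=\ip{z'}{z-z'}$, that is,
$z=z'$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $x^0$ is not weakly Pareto
optimal. Then the iterates of Algorithm~\ref{alg} satisfy the following, for all
$k\ge1$.
\begin{itemize}
\item[(a)] $F(x^k)\le F(x^0)$. Step $k$ is weakly decreasing, and strongly
decreasing with tolerance $2\beta(\gamma+2\ell R)/k^3$.
\item[(b)] $\displaystyle u_0(x^k)\le\frac{\ell R}{2t_k^2}\le\frac{2\ell R}{(k+1)^2}$.
\item[(c)] The sequence $\{x^k\}$ converges to a weakly Pareto optimal point $x^*$.
\item[(d)] If $\beta=1$, then $x^*$ is properly Pareto optimal, and with
$C:=6m\bar\gamma\,(1+2\ell R/\gamma)^3$,
\[
\sum_{i=1}^m|F_i(x^k)-F_i(x^*)|\le\frac{C}{(k+1)^2},\qquad
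B(x^k)\le\frac{C}{3(k+1)^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Use Lemma~\ref{lem:mono} together with
$\delta_k\le\bar\omega/(t_{k-1}^2t_k)\le8\bar\omega/k^3$ for $k\ge2$.

(b) Only points $z$ with $F(z)\le F(x^k)$ give a nonnegative value in the
supremum that defines $u_0(x^k)$. Lemma~\ref{lem:bounds}(a) applies to these
points, and $\min_i(F_i(x^k)-F_i(z))\le\ip{w^k}{F(x^k)-F(z)}$.

(c) Take $x^*$ and $r^*$ from Lemma~\ref{lem:limit}, and let $w^*\in\Delta$ be an
accumulation point of $\{w^k\}$. For every $z\in X$, Lemma~\ref{lem:energy} gives
$\ip{w^k}{F(x^k)-F(z)}\le\ell\norm{x^0-z}^2/(2t_k^2)$. Passing to the limit along
a subsequence, we get
\begin{equation}
\label{lim}
\ip{w^*}{F(x^*)}\le\ip{w^*}{r^*}\le\ip{w^*}{F(z)}\quad\text{for all }z\in X .
\end{equation}
Thus $x^*$ is weakly Pareto optimal.

(d) By Lemma~\ref{lem:bounds}(c), $w^*\ge\mu\one>0$. So \eqref{lim} shows that
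$x^*$ is properly Pareto optimal. Taking $z=x^*$ in \eqref{lim} and using
$F(x^*)\le r^*$, we also get $F(x^*)=r^*\le F(x^0)$. Hence the vector
$p:=F(x^k)+\tau_k\one-F(x^*)$ is nonnegative. Lemma~\ref{lem:bounds} and the
inequality $\ell R/2\le\bar\omega$ give
\[
\mu\norm{p}_1\le\ip{w^k}{p}\le\frac{\ell R}{2t_k^2}+\tau_k\le2\tau_k .
\]
Since $m\le1/\mu$ and $\tau_k\le\gamma Q/(k+1)^2$, it follows that
\[
\norm{F(x^k)-F(x^*)}_1\le\norm{p}_1+m\tau_k\le\frac{3\tau_k}{\mu}
\le\frac{6m\bar\gamma Q^3}{(k+1)^2}.
\]
In the same way, $F(z)\le F(x^k)$ implies
$\mu\norm{F(x^k)-F(z)}_1\le\ip{w^k}{F(x^k)-F(z)}\le\tau_k$. Therefore
$B(x^k)\le\tau_k/\mu$.
\end{proof}

The case $\beta=0$ covers the method that was left unanalyzed in~\cite{NFY}.

\begin{corollary}
\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, Strong-MFISTA satisfies
$F(x^k)\le F(x^{k-1})$ and $u_0(x^k)\le2\ell R/(k+1)^2$ for all $k\ge1$. Its
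iterates converge to a weakly Pareto optimal point.
\end{corollary}

\section{Test problems and lower bounds}
\label{sec:lower}

The problems in this section have $m=2$ and $g_1=g_2=0$, and we treat them
analytically. The first two have bounded level sets and use $\ell=L=1$. They
show that Theorem~\ref{thm:main}(d) fails for FISTA, Weak-MFISTA and
Strong-MFISTA.

\medskip
\noindent\textbf{Problem 1 (a dominated limit).} Let $n=1$, $x^0=0$, and
\[
f_1(x)=\tfrac12\max\{1-x,0\}^2,\qquad f_2(x)=\tfrac12(2-x)^2 .
\]
The first subproblem of the three methods minimizes $\max\{-z,-2z\}+z^2/2$, so
$x^1=y^2=1$. Since $M_1(z;1,1)=(z-1)^2/2$ and $M(1;1,1)=0$, every later iterate
equals~$1$. This point is dominated by $x=2$, and $B(x^k)=1/2$ for all $k\ge1$.
The same happens with the momentum rules of \cite{TFY22,Huang}.

\medskip
\noindent\textbf{Problem 2 (a slow objective).} Let $n=1$ and fix $c>0$. Define
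\[
v^k:=\sum_{j>k}t_j^{-1-c},\qquad x^0:=v^0,\qquad
x^k:=\Big(1-\frac1{t_k}\Big)x^{k-1}+\frac{v^k}{t_k},
\]
and define $y^k$ by \eqref{yv}. By induction $x^k\ge v^k$, and so
$y^{k+1}\le x^k=y^k-t_k^{-2-c}$. Moreover $x^k\to0$, because $v^k\to0$ and
$\sum_k1/t_k=\infty$.

Let $f_2(x):=x$. Let $f_1'$ interpolate the values $f_1'(y^k):=t_k^{-2-c}$
linearly, with $f_1'(x):=1$ for $x\ge y^1$ and $f_1'(x):=x$ for $x\le0$. Since
$y^k-y^{k+1}\ge t_k^{-2-c}$, the function $f_1'$ is nondecreasing and
$1$-Lipschitz. The point $x^k=y^k-f_1'(y^k)$ minimizes
$M_1(\,\cdot\,;x^{k-1},y^k)$. At this point $M_1\ge M_2$, because $f_1'\le1$ and
$x^k\le y^k\le x^{k-1}$. So $x^k$ also minimizes $\max\{M_1,M_2\}$. Both
objectives decrease at each step, and hence all three methods generate $\{x^k\}$.
By \eqref{tk},
\[
f_2(x^k)-f_2(0)=x^k\ge v^k\ge\frac{1}{c\,(k+1)^{c}},
\]
where $c>0$ may be as small as we wish.

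\medskip
We now turn to arbitrary methods. A \emph{deterministic first-order method}
queries points $q^1,q^2,\dots$ and receives the values and gradients of $f_1$ and
$f_2$ there. The query $q^k$ is a function of the dimension and the first $k-1$
answers. The iterate $x^k$ is a function of the dimension and the first $k$
answers.

Let $\mathcal P$ be the class of problems, in all dimensions, with $x^0=0$ and
with the following properties. The functions $f_1,f_2$ are convex and nonnegative,
have $4$-Lipschitz gradients, satisfy $1/2\le f_i(0)\le5/2$, and have a common
zero of squared norm at most $6$. The only Pareto optimal value is then $0$. So
both errors in Theorem~\ref{thm:main}(d) equal $f_1(x^k)+f_2(x^k)$.

On $\mathcal P$ we may take $\ell=4$ and $R=6$. We have $\bar\gamma\le5/2$ by
\eqref{model}, and $\gamma\ge1/192$ by \eqref{gamma} with $c=1/2$ and
$\sigma=1/48$. Algorithm~\ref{alg} makes two queries per iteration, at $y^k$ and
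$z^k$. With $\beta=1$, it thus has error $O(1/k^2)$ and tolerance $O(1/k^3)$ after
$k$ queries, uniformly on $\mathcal P$. Neither order can be improved.

\begin{theorem}
\label{thm:lower}
Let $\varepsilon_k\to0$ and $\eta_k\in[0,\infty]$. Suppose that a deterministic
first-order method satisfies
\[
B(x^k)\le\varepsilon_k\quad\text{and}\quad F(x^k)\le F(x^{k-1})+\eta_k\one
\]
for all $k\ge1$ and all problems in $\mathcal P$. Then:
\begin{itemize}
\item[(a)] $\varepsilon_k\ge1/(8k^2)$ for all large $k$.
\item[(b)] $\eta_k>0$ for infinitely many $k$.
\item[(c)] If $\varepsilon_k=O(1/k^2)$, then $\limsup_{k\to\infty}k^3\eta_k>0$.
\end{itemize}
\end{theorem}

The proof uses the resisting oracle of Nemirovski and Yudin~\cite{NY} and
Nesterov's chain quadratics~\cite{Nes04}. The closest result is the hardness of
simple bilevel optimization shown by Zhang et al.~\cite{ZCXZ}. In our construction,
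progress on $f_2$ first forces the method onto the minimizers of $f_1$, and further
progress forces it to leave them.

\begin{proof}
Fix integers $N\ge K\ge2$ with $\varepsilon_{K-1}<1/2$, and let $d:=K+N$. For
$\xi=(\xi_0,\dots,\xi_d)$, define
\begin{align*}
2h_1(\xi)&:=\max\{1-\xi_0,0\}^2+\Big(\sqrt{K/N}\,\xi_K-\xi_{K+1}\Big)^2
+\sum_{j=K+1}^{d-1}(\xi_j-\xi_{j+1})^2,\\
2h_2(\xi)&:=(2-\xi_0)^2+\big(K^{-1/2}-\xi_1\big)^2+\sum_{j=1}^{K-1}(\xi_j-\xi_{j+1})^2 .
\end{align*}
These functions are convex and nonnegative, with $4$-Lipschitz gradients. We have
$h_1(0)=1/2$ and $h_2(0)=2+1/(2K)$. Both vanish at the point with
\[
\xi_0=2,\qquad \xi_1=\dots=\xi_K=K^{-1/2},\qquad \xi_{K+1}=\dots=\xi_d=N^{-1/2},
\]
whose squared norm is $6$. Let $n:=3d+1$. For any matrix $U$ with orthonormal
columns $U_0,\dots,U_d\in\R^n$, the functions $f_i(x):=h_i(U^\top x)$ therefore
define a problem in $\mathcal P$.

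Let $V_k:=\{\xi\mid\xi_j=0\text{ for all }j>k\}$. If $k\ge1$ and $\xi\in V_{k-1}$,
then $\nabla h_i(\xi)\in V_k$ for $i=1,2$. We choose the columns of $U$ while the
method runs. Let $U_0$ be any unit vector. For $k=1,\dots,d$, the first $k-1$
answers determine $q^1,\dots,q^k$ and $x^1,\dots,x^{k-1}$. Choose a unit vector
$U_k$ orthogonal to these points and to $U_0,\dots,U_{k-1}$. However the later
columns are chosen under this rule, we have $U^\top q^k\in V_{k-1}$. So the $k$th
answer, which consists of $h_i(U^\top q^k)$ and $U\nabla h_i(U^\top q^k)$, is
determined by $U_0,\dots,U_k$. The construction is thus consistent, and it gives
$U^\top x^k\in V_k$ for all $k<d$.

First let $\xi:=U^\top x^{K-1}$. Since $h_2(\xi)\le\varepsilon_{K-1}<1/2$, we have
$\xi_0>1$. Also $\xi_j=0$ for $j\ge K$. Hence $f_1(x^{K-1})=0$, and so
\begin{equation}
\label{f1}
f_1(x^N)\le\min\Big\{\varepsilon_N,\ \sum_{k=K}^N\eta_k\Big\}.
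\end{equation}
Now let $\xi:=U^\top x^N$, so that $\xi_d=0$. The last $N$ expressions squared in
$h_1$ add up to $\sqrt{K/N}\,\xi_K$. The last $K$ expressions squared in $h_2$ add
up to $K^{-1/2}-\xi_K$. The Cauchy--Schwarz inequality gives
\[
N\sqrt{2f_1(x^N)}\ge\sqrt K\,|\xi_K|,\qquad
K\sqrt{2f_2(x^N)}\ge|1-\sqrt K\,\xi_K| .
\]
Adding these and using $f_2(x^N)\le\varepsilon_N$, we obtain
\begin{equation}
\label{trade}
N\sqrt{2f_1(x^N)}+K\sqrt{2\varepsilon_N}\ge1 .
\end{equation}

All three claims follow from \eqref{f1} and \eqref{trade}. For (a), take $N=K$.
For (b), suppose that $\eta_k=0$ for all large $k$, and fix a large $K$. Then
$\varepsilon_N\ge1/(2K^2)$ for all $N\ge K$, which contradicts
$\varepsilon_N\to0$. For (c), choose an integer $\kappa\ge1$ such that
$\varepsilon_k\le\kappa^2/(8k^2)$ for large $k$, and take $N=\kappa K$. The second
term of \eqref{trade} is then at most $1/2$, so
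\[
\sum_{k=K}^{\kappa K}\eta_k\ge\frac{1}{8\kappa^2K^2}\quad\text{for all large }K .
\]
This is impossible if $\eta_k=o(1/k^3)$.
\end{proof}

\section{Final remarks}
\label{sec:final}

How much monotonicity is compatible with acceleration depends on the notion of
optimality. For weak Pareto optimality, all objectives can be kept nonincreasing
with no loss in the bound of~\cite{NFY}. For Pareto optimality, some increase is
unavoidable, and $1/k^3$ is the critical order of tolerance for a uniform
$O(1/k^2)$ rate in every objective.

We do not claim that the constant $C$ is sharp, and its best dependence on
$\ell R/\gamma$ is open. The lower bounds concern deterministic methods and
guarantees that are uniform in the dimension. Our analysis also assumes exact
solutions of the subproblems. Inexact solutions and a numerical comparison are
left for future work.

\end{document}
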